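# Lower Bounds for Projection onto the $\ell_{1,\infty}$ Ball after Column-wise Preprocessing; Application to Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection onto the $\ell_{1,\infty}$ ball selects features by setting columns of an $n\times m$ matrix to zero. Perez, Condat and Barlaud compute it in time $O(nm+J\log(nm))$. The first term is spent inside the columns, and the second finds their common threshold $\theta$ by crossing $J$ breakpoints. We study how far the second term can be reduced when all work inside a column is free. Let the entries be $w$-bit integers, $w\ge\log(nm)$, and let at most $s$ columns survive, $s\ge6$. Whatever data structure is built on each column separately, a randomized algorithm must read, in the worst case,
$$\Omega\Big(m+s\min\Big\{\frac{\log(J/s)}{\log w},\frac{w}{\log(nm)}\Big\}\Big)$$
words of $w$ bits. If only reads are counted and the structures have unlimited size, this bound is attained when $n\le m^{O(1)}$ and either $w\ge\log^{3/2}(nm)$ or $J/s\ge(nm)^{\Omega(1)}$. For square matrices with $w=\Theta(\log^2n)$, finding $\theta$, or just counting the selected features, takes $\Theta(n\log n/\log\log n)$ reads, although $O(n)$ suffice to check $\theta$. In real arithmetic, with column-wise preprocessing that does not see the radius, at least $s\log_2\lfloor J/s\rfloor-1$ comparisons remain necessary.

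## I. Introduction

Sparse weights reduce the memory and processing cost of a neural network. They help most when whole columns of a weight matrix vanish, since input features can then be dropped. A standard way to obtain this structure is to follow each gradient step by a projection onto a ball of the norm
$$\|Y\|_{1,\infty}=\sum_{j=1}^m\max_{1\le i\le n}|Y_{i,j}|.$$

This projection removes the same mass $\theta$ from every column whose sum exceeds $\theta$, and sets the other columns to zero. Quattoni et al. [1] find $\theta$ by sorting $nm$ breakpoints. Newton and active-set methods followed [2]–[4]. Perez, Condat and Barlaud [5] scan the breakpoints downward with heaps, in time $O(nm+J\log(nm))$, where $J$ is the number of breakpoints crossed. Condat [6] recently reached $O(nm)$, which is the cost of reading the matrix.

The cost of reading the matrix says nothing about the term in $J$. Sums, heaps and sorted orders are computed inside one column. They can be distributed over $m$ machines, and kept when the radius changes or other columns are updated. What remains is the search for $\theta$, which [5] identifies as the main difficulty. One could hope that, with a good enough data structure for each column, a few words per column would determine this single number.

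In this paper, we show that this is false in general. We count *probes*, each of which returns an arbitrary $w$-bit function of one column. For $w$-bit entries with $w\ge\log(nm)$, and at most $s$ surviving columns with $s\ge6$, Proposition 1 gives the lower bound stated in the abstract. Proposition 4 shows that it is the true probe complexity when $n\le m^{O(1)}$ and either $w\ge\log^{3/2}(nm)$ or $J/s\ge(nm)^{\Omega(1)}$. For $n\times n$ matrices with no promise on sparsity, the result is as follows.

| Word length | Probes needed to find $\theta$ |
|---|---|
| $2\log n\le w\le\log^2n/\log\log n$ | $\Theta(nw/\log n)$ |
| $\log^2n/\log\log n\le w\le n$ | $\Theta(n\log n/\log w)$ |
| $w\ge n$ | $\Theta(n)$ |

The same bounds hold for counting the selected features (Proposition 5). We also give a lower bound in the real arithmetic model of [5], [6], for preprocessing that does not see the radius (Proposition 2). Our upper bounds count probes only. They show that the lower bound cannot be raised, and are not claims about running time.

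Two lines of earlier work are closest. Frederickson and Johnson [7] and Kaplan et al. [8] give tight comparison bounds, of order $m+m\log(1+J/m)$, for selecting the $J$-th element of $m$ sorted lists. Their lower bounds count outcomes. Proposition 2 extends that method to arbitrary arithmetic preprocessing. The method cannot give more than $\Omega(m)$ probes, because $O(m)$ words describe the whole outcome.

Assadi, Karpov and Zhang [9], following [10], [11], prove a trade-off between rounds and communication for two parties solving a planar linear program. For messages of polylogarithmic length it gives about $\log n/\log\log n$ messages in total. We show that such a cost is paid on average by *every* surviving column, even though all columns search for the same number. To our knowledge, no bound above $\Omega(m)$ was known for square matrices under arbitrary column-wise preprocessing.

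Our proof uses nested instances, as in [9]–[11], the classical hardness of pointer chasing [12], [13], and the symmetrization method of Phillips, Verbin and Zhang [14]. The new step is a family of matrices whose columns hold additive shares of a tree of pointers, with $\theta$ located at the leaf to which the pointers lead.

## II. $\ell_{1,\infty}$ ball, breakpoints, and probes

### A. Definitions

We write $N=nm$ and $(a)_+=\max(a,0)$. Logarithms are in base 2. Signs can be restored after projecting, so we take $Y\in\mathbb R_+^{n\times m}$ and a radius $0<C<\|Y\|_{1,\infty}$.

For a column $y$ and $t\ge0$, the *level* $\mu_y(t)$ is the least $\mu\ge0$ such that $\sum_i(y_i-\mu)_+\le t$. Let $\mu_j$ be the level of column $j$, and let $F=\sum_j\mu_j$. The equation $F(\theta)=C$ has a unique solution $\theta>0$, and the projection of $Y$ is
$$X_{i,j}=\min(Y_{i,j},\mu_j(\theta));$$
see [1], or [6, Lemma 1 and Proposition 1]. Column $j$ *survives* if $\mu_j(\theta)>0$, that is, if its sum exceeds $\theta$.

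Let $Z_1\ge\dots\ge Z_n$ be the sorted entries of a column, $Z_{n+1}=0$, and $S_k=Z_1+\dots+Z_k$. The *breakpoints* of the column are
$$R_k=S_k-kZ_{k+1},\qquad k=1,\dots,n,$$
and we set $R_0=0$. Up to sign, these are the residuals ordered in [5]. Let $J_j$ be the number of breakpoints of column $j$ that exceed $\theta$. The reverse scan of [5] crosses $\sum_jJ_j$ breakpoints.

Throughout, $6\le s\le m$ and $s\le J\le ns$. Let $\mathcal I(s,J)$ be the set of instances $(Y,C)$ with at most $s$ surviving columns and $\sum_jJ_j\le J$. Every instance belongs to $\mathcal I(m,nm)$. We put $L=\lfloor J/s\rfloor$, so that $1\le L\le n$.

### B. Properties

Let $c_k=1/(k(k+1))$ for $k<n$, and $c_n=1/n$. Then $c_k\ge1/n^2$ and $\sum_{i\ge k}c_i=1/k$.

**Lemma 1.**

1. Every sequence $0\le R_1\le\dots\le R_n$ is the sequence of breakpoints of a sorted column, which depends linearly on it and has sum $R_n$.
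2. We have $\mu_y(t)=(S_k-t)/k$ on $[R_{k-1},R_k]$, and
$$\mu_y(t)=\sum_{k=1}^nc_k(R_k-t)_+\qquad(t\ge0).\tag{1}$$
In particular, the slopes of $\mu_y$ on $[0,R_n]$ lie in $[-1,-1/n]$.
3. If $y'$ is $y$ with its entries rounded down, then $\mu_y-1\le\mu_{y'}\le\mu_y$, and $y'$ has no more nonzero breakpoints than $y$.

*Proof.* Part 1 follows from $R_k-R_{k-1}=k(Z_k-Z_{k+1})$.

For $\mu\in[Z_{k+1},Z_k]$ we have $\sum_i(y_i-\mu)_+=S_k-k\mu$, which gives the first formula in part 2. Both sides of (1) are continuous, vanish for $t\ge R_n$, and have slope $-1/k$ on $(R_{k-1},R_k)$.

The inequalities in part 3 follow from $y'\le y\le y'+1$. Finally, $R_k=0$ if and only if $Z_1=Z_{k+1}$, and rounding preserves this equality. ∎

### C. Column-wise preprocessing

Except in Section III-D, the entries of $Y$ are integers in $[0,2^w)$ with $w\ge\log N$, and $C$ is an integer. A *probe* chooses an index $j$ and any function from columns to $\{0,1\}^w$, and returns its value on column $j$. Probes are chosen adaptively. The algorithm knows $n,m,w,s,J,C$, and all other computation is free.

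Reading a word of any data structure built from column $j$ alone is a probe, whatever its size or construction time. So is receiving a word from a machine that holds column $j$ and has seen all earlier messages. Structures that mix columns, such as the merged order of [1], are not free.

Let $T(s,J)$ be the least worst-case number of probes of a randomized algorithm that returns $\theta$ with probability at least $2/3$ on each instance of $\mathcal I(s,J)$.

The pair $(k,S_k)$ has $O(w)$ bits, so $O(1)$ probes evaluate $\mu_j$ at any point. Hence $O(m)$ probes check a proposed threshold and give all its levels. In this model the scan of [5] uses $O(m+J)$ probes. The algorithm of [6] has $O(\log N)$ rounds and uses $O(m\log N)$ probes.

## III. Lower bounds

Define
$$\rho=\min\Big\{\frac{\log(J/s)}{\log w},\ \frac{w}{\log N}\Big\}.$$

**Proposition 1.** For all $6\le s\le m$, $s\le J\le ns$ and $w\ge\log N$, we have $T(s,J)=\Omega(m+s\rho)$, with an absolute constant.

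### A. Mechanisms

We first show that $T(s,J)\ge(m-1)/3$. Take $C=1$ and fill column 1 with the value 2. With probability $1/2$, also fill a uniformly chosen other column with the value 2. The remaining columns are zero. The threshold is $n$ in the first case and $3n/2$ in the second. A deterministic algorithm behaves identically in both cases unless it probes the extra column. With $T$ probes, it therefore succeeds with probability at most $1/2+T/(2(m-1))$. Averaging over the random bits gives the claim.

The term $s\rho$ comes from the following game. Consider the complete $b$-ary tree of height $r$, and write $v1,\dots,vb$ for the children of $v$. Each internal node $v$ has an independent uniform pointer $d_v\in\{1,\dots,b\}$. Following the pointers from the root leads to a leaf $\lambda(d)$. Alice owns the pointers at even depths, and Bob owns those at odd depths.

**Lemma 2.** Suppose that Alice and Bob deterministically exchange $r-1$ messages of $w$ bits, in alternation, starting with Bob. Any function of the messages equals $\lambda(d)$ with probability at most $1/b+\sqrt{r^3w/b}$.

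This is a standard round elimination bound [12], [13]. A proof is in the Appendix. We build one distribution of matrices in which $\Omega(s)$ disjoint pairs of columns can each take the roles of Alice and Bob.

### B. Proposed matrices

Set $h=\lfloor s/2\rfloor$, $b=16w^4$ and $Q=100N^4$. Let $r\ge1$ be an integer such that
$$b^r\le L,\qquad Q^{r+2}\le2^w.\tag{2}$$
Then $b\le n$ and $r\le w$.

*Intervals.* For $0\le\ell\le r$, let $\Delta_\ell=Q^{r-\ell+1}$. Each node receives a center: $t_{\rm root}=5\Delta_0$, and $t_{vi}=t_v+8i\Delta_{\ell+1}$ if $v$ has depth $\ell$. For a node $v$ of depth $\ell$, put
$$I_v=(t_v-4\Delta_\ell,\ t_v+4\Delta_\ell),\qquad K_v=[t_v-2\Delta_\ell,\ t_v+2\Delta_\ell].$$
The intervals $I_{v1},\dots,I_{vb}$ are disjoint, and they lie in $K_v$ because $8b+4\le2Q$. In particular, the centers of distinct leaves are at least $8Q$ apart.

For an internal node $v$, call the two components of $I_v\setminus K_v$ its left and right *zones*. All zones are pairwise disjoint and lie in $(\Delta_0,9\Delta_0)$. Their number is $2(b^r-1)/(b-1)\le L$.

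*Columns.* Our columns have one breakpoint in each zone, and all their other breakpoints are zero. The rank of a nonzero breakpoint is then determined by its zone, and so is its weight in (1). Let $c_v^-$ and $c_v^+$ be the weights for the left and right zones of $v$.

Call a real vector $x=(x_v)$, indexed by the internal nodes, *admissible* if $|x_v|<\Delta_\ell/n^2$ whenever $v$ has depth $\ell$. For such $x$, let $y(x)$ be the column whose nonzero breakpoints are
$$t_v-3\Delta_\ell-\frac{x_v}{c_v^-},\qquad t_v+3\Delta_\ell+\frac{x_v}{c_v^+}.$$
Each lies in its zone, since the weights are at least $1/n^2$. The column exists by Lemma 1.

Compare $\mu_{y(x)}(t)$ with $\mu_{y(0)}(t)$ using (1). The two breakpoints of $v$ add $x_v$ when $t\in K_v$. Their changes cancel when $t$ is to the left of $I_v$, and they have no effect when $t$ is to its right. The center of a leaf $\lambda$ lies in $K_v$ if $v$ is an ancestor of $\lambda$, and outside $I_v$ otherwise. Writing $v\prec\lambda$ for the ancestors, we get
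$$\mu_{y(x)}(t_\lambda)=\mu_{y(0)}(t_\lambda)+\sum_{v\prec\lambda}x_v.\tag{3}$$

*Matrix.* We also allow at most $h$ fixed *background* columns, each having equal entries and a sum below $9\Delta_0$. They are needed only in Section V. Let $F_0$ be $h\mu_{y(0)}$ plus the levels of the background columns. For an internal node $v$ of depth $\ell$, define
$$g_{v,i}=F_0(t_v)-F_0(t_{vi}),\qquad A_v=\frac{\Delta_\ell}{sn^2}.$$
The function $F_0$ is nonincreasing and $s$-Lipschitz, so
$$0\le g_{v,i}\le\frac{8sn\Delta_\ell}{Q}\le\frac{0.08\,A_v}{N}.\tag{4}$$

Given admissible $x_1,\dots,x_h$, form a matrix from $y(x_1),\dots,y(x_h)$, the background columns, and enough zero columns to reach $m$. Let $Y$ be this matrix with its entries rounded down. The radius is the fixed integer $C=\lfloor F_0(t_{\rm root})\rfloor$.

**Lemma 3.** Suppose that the pointers $d$ satisfy
$$\sum_{j=1}^hx_{j,v}=g_{v,d_v}\quad\text{for every internal node }v.\tag{5}$$
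Then $(Y,C)\in\mathcal I(s,J)$, the entries of $Y$ are less than $2^w$, the first $h$ columns survive, and $|\theta-t_{\lambda(d)}|<3n$.

*Proof.* Let $\lambda=\lambda(d)$, and let $\bar F$ and $F$ be the sums of the levels before and after rounding. By (3) and (5),
$$\bar F(t_\lambda)=F_0(t_\lambda)+\sum_{v\prec\lambda}\big(F_0(t_v)-F_0(t_{vd_v})\big)=F_0(t_{\rm root}).$$

Each $y(x_j)$ has its largest breakpoint in the right zone of the root, so its sum lies in $(7\Delta_0,9\Delta_0)$. Thus $\bar F$ has slope at most $-h/n$ on $[0,7\Delta_0]$. This interval contains $I_\lambda=(t_\lambda-4Q,t_\lambda+4Q)$. By Lemma 1, $\bar F-2h\le F\le\bar F$. Therefore
$$F(t_\lambda-3n)\ge\bar F(t_\lambda)+h>C>\bar F(t_\lambda)-3h\ge F(t_\lambda+3n).$$
This proves both $0<C<\|Y\|_{1,\infty}$ and the bound on $\theta$.

After rounding, the first $h$ columns have sums above $7\Delta_0-n>t_\lambda+3n$, so they survive. There are at most $2h\le s$ nonzero columns, each with at most $L$ nonzero breakpoints, so $(Y,C)\in\mathcal I(s,J)$. All entries are below $9Q^{r+1}<2^w$. ∎

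Hence $\lambda(d)$ is the leaf whose center is nearest to $\theta$.

### C. Proof of Proposition 1

If $\rho<32$, the bound $(m-1)/3$ suffices. Otherwise, take the largest $r$ satisfying (2). Since $\log b\le8\log w$ and $\log Q\le8\log N$, we have $r\ge\rho/8-3\ge\rho/32\ge1$. We show that an algorithm with $T$ probes must have $T\ge sr/120$.

*The distribution.* Choose the pointers $d$ uniformly. Independently, for every $j<h$ and every internal node $v$, choose $x_{j,v}$ uniformly in $[-A_v,A_v]$. Define $x_{h,v}$ by (5). By (4), $|x_{h,v}|<hA_v$, so all the vectors are admissible. Call this distribution $\mathcal D$.

By Lemma 3 and averaging, we can fix the random bits of the algorithm so that it finds $\lambda(d)$ with probability at least $2/3$ under $\mathcal D$.

*A rarely probed pair.* The first $h-1$ columns contain $\nu=\lfloor(h-1)/2\rfloor\ge s/10$ disjoint pairs. Some pair $\{j_A,j_B\}$ receives at most $T/\nu$ probes in expectation. Put $q=\lfloor6T/\nu\rfloor$. Let $E$ be the event that the algorithm finds $\lambda(d)$ and probes this pair at most $q$ times. Markov's inequality gives $\Pr_{\mathcal D}[E]\ge2/3-1/6=1/2$.

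*Moving the pointers to this pair.* Define a second distribution $\mathcal D'$. Choose $d$ uniformly, and independent $z_{j,v}$ uniformly in $[-A_v,A_v]$ for $j<h$. For $j<h$, set
$$x_{j,v}=\begin{cases}z_{j,v}+g_{v,d_v}&\text{if }j=j_A\text{ and }v\text{ has even depth},\\ z_{j,v}+g_{v,d_v}&\text{if }j=j_B\text{ and }v\text{ has odd depth},\\ z_{j,v}&\text{otherwise.}\end{cases}$$
Again define $x_h$ by (5), which now gives $x_{h,v}=-\sum_{j<h}z_{j,v}$. These vectors are also admissible.

Given $d$, the two laws of $(x_j)_{j<h}$ are products of uniform laws, and they differ by a shift of one coordinate per internal node. The shift at $v$ contributes at most $g_{v,d_v}/(2A_v)\le0.04/N$ to the total variation distance. There are fewer than $N$ internal nodes. In both distributions, $x_h$ is the same function of $d$ and $(x_j)_{j<h}$. Hence $\Pr_{\mathcal D'}[E]\ge0.46$.

*The protocol.* Fix $z$ so that this probability, now over $d$ alone, remains at least $0.46$. Column $j_A$ depends only on Alice's pointers, column $j_B$ depends only on Bob's, and every other column is fixed.

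Both players simulate the algorithm. A probe to $j_A$ or $j_B$ is answered by a message from its owner, and the other probes need no communication. They stop if more than $q$ messages are required. Inserting dummy messages gives an alternating protocol, starting with Bob, with $2q$ messages. Its output is a function of these messages.

If $2q\le r-1$, Lemma 2 bounds its success probability by
$$\frac1b+\sqrt{\frac{r^3w}{16w^4}}\le\frac1{16}+\frac14<0.46,$$
a contradiction. Thus $12T/\nu\ge r$, and $T\ge sr/120$. ∎

### D. Real arithmetic

We now let the entries and the radius be real. Programs use $+,-,\times,\div$ and two-way comparisons on real registers. They may use integer registers for addressing, but cannot convert a real to an integer.

For each $j$, a preprocessing program sees only column $j$, and does not see $C$. It stops within $P$ steps, where $P$ is arbitrarily large but independent of the entries and the random bits. A main program then receives $C$ and all the resulting memories.

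**Proposition 2.** In this model, suppose that the main program makes at most $q$ comparisons of reals, and returns $\theta$ with probability at least $2/3$ on each instance of $\mathcal I(s,J)$. Then $q\ge s\log\lfloor J/s\rfloor-1$.

*Proof.* Let $0<\varepsilon<1/L$. For $a>0$, let $y[a]$ be the column whose nonzero breakpoints are $a+\varepsilon,\dots,a+L\varepsilon$. Its entries are affine in $a$.

Choose independently $t$ uniform in $[1,2]$ and $\xi_1,\dots,\xi_s$ uniform in $(0,L\varepsilon)$. Put $a_j=t-\xi_j$. Take the columns $y[a_1],\dots,y[a_s]$, add zero columns, and set $C=F(t)$. This instance lies in $\mathcal I(s,J)$ and has $\theta=t$.

The *pattern* $(J_1,\dots,J_s)$ is uniform in $\{1,\dots,L\}^s$ and independent of $t$. With $k_j=n+1-J_j$, equation (1) gives
$$C=\sum_{j=1}^s\frac{a_j-\theta}{k_j}+\kappa,$$
where $\kappa$ depends only on the pattern. On each pattern, $\theta$ is therefore an affine function of $(a_1,\dots,a_s,C)$. The ratio of the coefficients of $a_j$ and $C$ is $-1/k_j$, so distinct patterns give distinct functions. On each pattern the map $(t,\xi)\mapsto(a,C)$ is affine and invertible, so $(a,C)$ has a density.

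For fixed random bits, preprocessing $y[a]$ is a computation tree in the single variable $a$. The number and the degrees of its rational functions are bounded in terms of $P$. Remove the zeros and poles of the nonzero ones, including the differences that are compared, for all $s$ programs. This removes at most $B$ points, where $B$ depends neither on $\varepsilon$ nor on the random bits. On each remaining interval, each program follows a fixed path and stores fixed rational functions of $a$.

Take $\varepsilon$ so small that $BL\varepsilon\le1/6$, and fix random bits that give success probability at least $2/3$. With probability at least $5/6$, the whole of $[t-L\varepsilon,t]$ lies in one remaining interval. For each such interval, the main program is a decision tree with at most $2^q$ leaves, each returning a rational function of $(a,C)$.

A leaf that is correct with positive probability on a pattern must return that pattern's affine function identically. So each leaf serves at most one pattern. Since the pattern is independent of $t$, we obtain $2/3\le1/6+2^q/L^s$. ∎

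## IV. Matching algorithms

We return to $w$-bit entries and probes.

**Proposition 3.**

(a) If $\min(w,m)\ge\log^{3/2}N$, then $T(s,J)=O\big(m+s\log(J/s)/\log\min(w,m)\big)$.

(b) If $\log N\le w\le m^{1/4}$, then $T(s,J)=O(m+sw/\log m)$.

Under either hypothesis, a bound on $m$ bounds $N$, and the whole matrix can then be read in $O(1)$ probes. We therefore assume that $m$ is large. Both algorithms bracket $\theta$ with a random sample, in the manner of Floyd and Rivest [15].

### A. Testing many thresholds per probe

The next lemma adapts Nisan's protocol for the sign of a distributed sum [16]. Its proof is in the Appendix.

**Lemma 4.** Assume $w\ge\log^{3/2}N$. Let $U$ be a set of $u\ge1$ columns. Given $O(w^{1/6})$ pairs $(\tau,\gamma)$, with $\tau$ a nonnegative integer and $\gamma$ real, $O(u)$ probes find the signs of all the numbers $\sum_{j\in U}\mu_j(\tau)-\gamma$, with error probability $O(N^{-5})$.

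*Proof of Proposition 3(a).* Let $p=\lceil\min(w,m)^{1/6}\rceil$. Comparing $\theta$ with the $i$-th largest breakpoint of column $j$ decides whether $J_j\ge i$. Each column finds $J_j$ in *stages* of at most $p$ such comparisons. It tests $i=1,p,p^2,\dots$ until a test fails or $i>n$, and then searches the remaining range by $(p+1)$-way splitting. This takes $O(1+\log(1+J_j)/\log p)$ stages. By concavity, the total number of stages is
$$\sigma=O\big(m+s\log(J/s)/\log p\big).$$

When a column finishes, we read its affine piece at $\theta$. This is zero if $J_j=0$, and otherwise the piece with $k=n+1-J_j$. Let $G$ be the sum of these affine functions, and let $U$ be the set of the $u$ unfinished columns. The function $G+\sum_{j\in U}\mu_j$ is nonincreasing and equals $C$ at $\theta$. It is strictly decreasing near $\theta$, because some column survives. Thus Lemma 4, with $\gamma=C-G(\tau)$, compares $\tau$ with $\theta$.

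While $U$ is nonempty, we perform the following round.

1. Among the $H\le pu$ comparisons of the current stages, draw $4p$ independently and uniformly, and read their breakpoints.
2. Compare these breakpoints with $\theta$ by Lemma 4. Let $\alpha$ be the largest one that is at most $\theta$, and $\beta$ the smallest one above $\theta$, with defaults $-\infty$ and $+\infty$.
3. Each column of $U$ reports which breakpoints of its stage are at most $\alpha$ and which are at least $\beta$. If none lies in $(\alpha,\beta)$, its stage is complete. Otherwise it repeats the stage.

When $U$ is empty, we solve $G(\theta)=C$. A round costs $O(u+p)$ probes.

Suppose first that Lemma 4 never errs. On either side of $\theta$, the $i$-th closest of the $H$ breakpoints lies in $(\alpha,\beta)$ only if none of the $i$ closest was drawn. The expected number of breakpoints in $(\alpha,\beta)$ is therefore at most
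$$2\sum_{i=1}^H(1-i/H)^{4p}\le\frac{2H}{4p+1}<\frac u2.$$
So a round completes at least $u/2$ stages in conditional expectation, and the expected sum of $u$ over all rounds is at most $2\sigma$.

The rounds with $u\ge p$ thus cost $O(\sigma)$ in expectation. Once $u<p$, only $O(p\log N)$ stages remain, so the other rounds cost $O(p^2\log N)=O(m)$ in expectation.

The expected number of rounds is $O(N)$, so an error occurs with probability $O(N^{-4})$. Stopping after a sufficiently large constant times the stated bound gives success probability at least $2/3$. ∎

### B. Sampling the columns

*Proof of Proposition 3(b).* Read all column sums and keep $s$ columns with the largest sums. The others do not survive, so discarding them leaves $\theta$ unchanged. Let $F$ now denote the sum over the kept columns.

We maintain a bracket $[\alpha,\beta]$ containing $\theta$. Initially $\alpha=0$ and $\beta$ is the largest column sum. On the bracket, the slopes of $F$ lie in $[-s,-1/n]$.

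In each round, evaluate all $s$ levels at $\alpha$ and $\beta$. Put
$$V_j=\mu_j(\alpha)-\mu_j(\beta),\qquad V=\sum_jV_j,\qquad\phi(t)=\frac{F(t)-F(\beta)}V.$$
The number $\gamma=\phi(\theta)=(C-F(\beta))/V$ is known. Draw $\lceil\sqrt m\rceil$ columns independently with probabilities $V_j/V$. Let $\hat\phi(t)$ be the average of $(\mu_j(t)-\mu_j(\beta))/V_j$ over this sample. Each term is nonincreasing, lies in $[0,1]$, and has expectation $\phi(t)$.

Let $\eta=m^{-1/5}$. Apply Hoeffding's inequality, with deviation $\eta/2$, at the endpoints and at the points where $\phi$ is a multiple of $\eta/2$. By monotonicity, $|\hat\phi-\phi|\le\eta$ on the whole bracket, except with probability $O(m^{1/5})\exp(-m^{1/10}/2)$.

Divide the bracket into $N^2$ equal parts. On each part, $\phi$ varies by at most $sn/N^2\le\eta$. By binary search, find the last grid point $\alpha'$ with $\hat\phi>\gamma+\eta$ and the first grid point $\beta'$ with $\hat\phi<\gamma-\eta$, with defaults $\alpha$ and $\beta$. This costs $O(\sqrt m\log N)$ probes. We have $\alpha'<\beta'$ and
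$$\gamma+3\eta\ge\phi(\alpha')\ge\gamma\ge\phi(\beta')\ge\gamma-3\eta.$$
So $[\alpha',\beta']$ is a new bracket, on which $V$ is multiplied by at most $6\eta$.

Initially $V\le m2^w$. After $O(w/\log m)$ rounds, $V<1/n$, and hence $\beta-\alpha<1$. Breakpoints are integers, so each level has at most two pieces on this bracket. Reading them gives $\theta$.

The failure probability is $o(1)$. Since $w\sqrt m\log N\le w^2\sqrt m\le m$, the total cost is $O(m+sw/\log m)$. ∎

### C. The probe complexity

**Proposition 4.** Fix $c\ge1$. Assume $n\le m^c$ and $w\ge\log N$, and assume that $w\ge\log^{3/2}N$ or $J/s\ge N^{1/c}$. Then $T(s,J)=\Theta(m+s\rho)$, with constants depending only on $c$.

*Proof.* The lower bound is Proposition 1. For the upper bound we may take $m$ large, and we have $\log N=\Theta(\log m)$.

Suppose $w\ge\log^{3/2}N$. Proposition 3(a) gives $O(m+s\log(J/s)/\log w)$. This is immediate for $w\le m$, and for $w>m$ it gives $O(m)$, because $\log(J/s)\le c\log m$. If $w\le m^{1/4}$, Proposition 3(b) gives the bound for the second term of $\rho$. If $w>m^{1/4}$, the first term is the smaller one.

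Suppose instead that $w<\log^{3/2}N$ and $J/s\ge N^{1/c}$. Then the second term of $\rho$ is the smaller one, and Proposition 3(b) applies. ∎

The table of the Introduction is the case $s=m=n$, $J=n^2$ and $c=2$.

## V. Application to feature selection

In the autoencoders of [5], the surviving columns are the selected features, and their number measures the column sparsity. This number has only $O(\log m)$ bits, so it might seem easier to find than $\theta$. Define $T^{\#}(s,J)$ like $T(s,J)$, with the number of surviving columns as the required output.

**Proposition 5.** For all $6\le s\le m$, $s\le J\le ns$ and $w\ge\log N$,
$$T^{\#}(s,J)=\Omega\Big(m+s\min\Big\{\frac{\log\min(J/s,s)}{\log w},\frac w{\log N}\Big\}\Big).$$
Under the hypotheses of Proposition 4, $T^{\#}(s,J)=\Theta(m+s\rho)$.

*Proof.* The two cases in Section III-A have one and two surviving columns, so $T^{\#}(s,J)\ge(m-1)/3$.

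Let $\rho'$ be the minimum in the statement. We may assume $\rho'\ge32$. Take the largest $r$ that satisfies (2) and $b^r\le h$. As before, $r\ge\rho'/8-3\ge\rho'/32$.

In Section III-B, use one background column for each leaf $\lambda$, with sum $t_\lambda+Q$. Rounding lowers this sum by less than $n$. Recall that $Q>4n$ and that leaf centers are at least $8Q$ apart. By Lemma 3, this column survives exactly when $t_\lambda\ge t_{\lambda(d)}$. The number of surviving columns is thus
$$h+\#\{\lambda:t_\lambda\ge t_{\lambda(d)}\},$$
which determines $\lambda(d)$. Section III-C uses nothing else about the output, so $T^{\#}(s,J)\ge sr/120$.

Now assume the hypotheses of Proposition 4, with $m$ large. If $s<m/\log N$, then $s\rho\le m$. Otherwise $\log s=\Omega(\log N)$, so $\rho'=\Omega(\rho)$. This gives the lower bound in both cases. Comparing the column sums with $\theta$ shows that $T^{\#}(s,J)\le T(s,J)+O(m)$. ∎

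The inverse task is cheaper. If the column sums are distinct and positive, $O(m)$ probes find a radius that selects a prescribed positive number of features: choose $t>0$ with that many sums above it and return $F(t)$. For square matrices with $w=\Theta(\log^2n)$, going from the radius to the sparsity costs a factor $\Theta(\log n/\log\log n)$ more than this linear bound.

## VI. Conclusion and Perspectives

With $w$-bit entries and at most $s$ surviving columns, no column-wise preprocessing reduces the search for $\theta$ below $\Omega(m+s\rho)$ probes. Under the hypotheses of Proposition 4, this is the true complexity, both for the threshold and for the number of selected features. When $n\le m^{O(1)}$, a cost superlinear in $m$ requires $w/\log N$ to be unbounded, since Proposition 3(b) gives $O(m)$ probes otherwise.

We have not proved tightness when $w<\log^{3/2}N$ and $J/s$ is small, nor for all word lengths when $n$ is superpolynomial in $m$. Our upper bounds allow arbitrary functions of a column, and we do not know whether structures of size $O(n)$ per column can attain them.

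## Appendix

### Proof of Lemma 2

Let $v_\ell$ be the node of depth $\ell$ on the pointer path. Let $M_\ell$ be the $\ell$-th message, which is sent by the owner of depth $\ell$. Put $H_\ell=(M_1,\dots,M_\ell,v_\ell)$. Let $\delta_\ell$ be the expected total variation distance between the law of $d_{v_\ell}$ given $H_\ell$ and the uniform law. Then $\delta_0=0$.

Let $\ell\le r-2$. Fixing $H_\ell$ imposes separate conditions on the inputs of the two players, so these inputs remain independent. The pointer $d_{v_\ell}$ belongs to one player, while $M_{\ell+1}$ and the pointers of depth $\ell+1$ are determined by the other. Given $H_\ell$, the first is therefore independent of the others.

Let $\epsilon_i\in[0,1]$ be the distance from uniform of the law of $d_{v_\ell i}$ given $(H_\ell,M_{\ell+1})$. By this independence,
$$\delta_{\ell+1}=\mathbb E\sum_{i=1}^b\Pr[d_{v_\ell}=i\mid H_\ell]\,\epsilon_i\le\delta_\ell+\frac1b\sum_{i=1}^b\mathbb E\,\epsilon_i.$$

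Given $v_\ell$ alone, the pointers of its children are independent and uniform. Pinsker's inequality and the chain rule for mutual information give
$$\sum_{i=1}^b\mathbb E\,\epsilon_i^2\le\sum_{i=1}^bI(d_{v_\ell i};M_1,\dots,M_{\ell+1}\mid v_\ell)\le(\ell+1)w\le rw.$$
By Cauchy–Schwarz, $\delta_{\ell+1}\le\delta_\ell+\sqrt{rw/b}$, so $\delta_{r-1}\le\sqrt{r^3w/b}$.

A correct output determines $d_{v_{r-1}}$. Any guess of this pointer from $H_{r-1}$ is right with probability at most $1/b+\delta_{r-1}$. ∎

### Proof of Lemma 4

We treat one pair $(\tau,\gamma)$ in two exchanges, in each of which every column returns $O(w^{5/6})$ bits. The answers for all $O(w^{1/6})$ pairs then fit in $O(1)$ probes per column. Note that $\log N\le w^{2/3}$.

Let $a_j=\lfloor\mu_j(\tau)\rfloor\in[0,2^w)$. The fractional part of $\mu_j(\tau)$ has denominator at most $n$. The column returns it in the first exchange, and we subtract it from $\gamma$. It remains to find the sign of $D=\sum_{j\in U}a_j-\gamma$. We may assume $0\le\gamma<u2^w$, since the sign is known otherwise.

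Let $e_0=\lceil w^{5/6}\rceil$. Let $e$ range over the $O(w^{1/6})$ multiples of $e_0$, from zero to the first one that is at least $w$. Define
$$D_e=\sum_{j\in U}\lfloor a_j/2^e\rfloor-\lfloor\gamma/2^e\rfloor.$$
We have $|D/2^e-D_e|\le u$. Thus $D_e$ has the sign of $D$ whenever $|D_e|>u$. For the largest $e$, we have $|D_e|\le u$.

Choose $\pi$ uniformly among the first $(wN)^6$ primes. It has $O(\log(wN))=O(w^{2/3})$ bits. In the first exchange, each column also returns $\lfloor a_j/2^e\rfloor\bmod\pi$ for every $e$. This gives every $D_e\bmod\pi$.

For an integer $z$ with $|z|\le u$, a nonzero $D_e-z$ has $O(w)$ bits, and hence $O(w)$ prime factors. There are $O(w^{1/3}m)$ choices of the pair $(\tau,\gamma)$, of $e$ and of $z$. So, except with probability $O(N^{-5})$, each congruence $D_e\equiv z\pmod\pi$ holds only when $D_e=z$. We then know the least $e$ with $|D_e|\le u$, and the value of $D_e$.

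If $e=0$, this gives $\sum_ja_j$, and hence $D$. Otherwise, in the second exchange each column returns the bits of $a_j$ in positions $e-e_0,\dots,e-1$. Together with $D_e$, these determine $D_{e-e_0}$. By minimality of $e$, we have $|D_{e-e_0}|>u$, so its sign is that of $D$. ∎
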